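# Minimax Rates for Smooth Convex Optimization with Inequality Constraints Measured Through Noisy Penalty Functions

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, the worst-case number of measurements needed to locate a constrained minimizer when the constraints are seen only through noisy values of a penalty function. We assume a fixed dimension $d\ge2$, a strongly convex cost, convex constraints with a known Slater point, bounded derivatives up to order $k\ge3$, and additive Gaussian noise. For $k=3$, reaching accuracy $\varepsilon$ from the quadratic penalty takes order $\varepsilon^{-4}$ measurements with one constraint, $\varepsilon^{-22/3}$ with two, and $\varepsilon^{-8}$ with three or more. The absolute value penalty, and the augmented Lagrangian with adjustable multipliers, take order $\varepsilon^{-3}$ with one constraint and $\varepsilon^{-4}$ with several, the same as measuring every constraint separately. Under uniform linear independence of the nearly active constraint gradients, the one-constraint orders hold for any number of constraints. We also show that simultaneous perturbation applied to the measured quadratic penalty, with power-law perturbation and penalty sequences, falls short of the optimal rate.

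## 1 Introduction

We study the problem

$$\min_{\theta\in G}L(\theta),\qquad G=\{\theta\in\mathbb R^d: q_j(\theta)\le0,\ j=1,\dots,s\},\tag{1}$$

when neither the cost $L$ nor the constraint functions $q_j$ are known in closed form. The goal is to estimate the solution $\theta^*$ from as few noisy measurements as possible.

Wang and Spall [1] treat (1) with explicit constraints by combining simultaneous perturbation stochastic approximation (SPSA) [2] with a penalty function. They compare the quadratic, augmented Lagrangian and absolute value penalties, and they report an error of order $n^{-1/3}$ after $n$ iterations. Their last section proposes two extensions to implicit constraints. In the first, the penalty itself is measured with zero-mean error. In the second, each constraint is measured with zero-mean error. No rate is given for either. We find the best rate that any algorithm can have in both models.

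Without constraints, a strongly convex cost with $k$ bounded derivatives requires order $\varepsilon^{-2k/(k-1)}$ measurements [3, 4], which is the rate $n^{-1/3}$ when $k=3$. Recent refinements are given in [5, 6]. The lower bound in [6] extends to functional constraints, but it counts only evaluations of the cost. Abronin, Gasnikov and Dvinskikh [7] bound the number of constraint queries from below, for paired queries and with error measured by cost and constraint violation. Curtis, Guo and Robinson [8] analyze a quadratic penalty method that samples the individual constraints and their Jacobian. The asymptotic results in [9, 10] concern noise-free constraints with linearly independent gradients. We know of no earlier minimax rates for estimating $\theta^*$ from a measured penalty.

We show that the choice of penalty changes the information in the measurements. With the quadratic penalty and $k=3$, the optimal errors for one, two, and at least three constraints are

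$$n^{-1/4},\qquad n^{-3/22},\qquad n^{-1/8}.$$

With the other two penalties, or with separate measurements of the constraints, the error is $n^{-1/3}$ for one constraint and $n^{-1/4}$ for several. The lower bounds hold even if $L$ is known. The matching procedures need no unbiased estimate of the penalty gradient. They are designed to establish the rates, and we do not claim that they are computationally efficient.

Two familiar effects enter the lower bounds. Under Slater's condition alone, a solution can move by the square root of a perturbation of the constraints [11]. Also, perturbations of nearby terms in a sum can cancel, as in the estimation of finite mixtures [12]. The case of two constraints requires balancing both effects against smoothness.

## 2 Implicit Constraints

### 2.1 *Penalty Functions*

Write $v_+=\max\{v,0\}$. The penalties considered in [1] are

$$P_{\rm abs}(\theta)=\max_j q_j(\theta)_+,\qquad P_u(\theta)=\frac12\sum_{j=1}^s\left[(q_j(\theta)+u_j)_+^2-u_j^2\right].\tag{2}$$

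Here $P_0$ is the quadratic penalty. The function $P_u$ is the augmented Lagrangian penalty, with $u$ equal to the multiplier estimate divided by the penalty parameter.

A *measurement* at $\theta\in\mathbb R^d$ returns $L(\theta)$ together with one of the following, depending on the model:

- (M.1) the vector $(q_1(\theta),\dots,q_s(\theta))$;
- (M.2) $P_{\rm abs}(\theta)$;
- (M.3) $P_u(\theta)$, where the algorithm chooses $u\in[0,1]^s$ for each measurement;
- (M.4) $P_0(\theta)$.

Every returned number has an independent $N(0,\sigma^2)$ error, with $\sigma>0$. Algorithms may be adaptive and randomized, and may measure at infeasible points.

### 2.2 *Classes of Problems*

Fix integers $d\ge2$, $s\ge1$, $k\ge3$ and a constant $K\ge1$. Let $B_R$ be the closed ball of radius $R$ about the origin. The class $\mathcal A_s$ consists of the problems (1) that satisfy the following conditions.

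(C.1) $L,q_1,\dots,q_s$ are convex on $\mathbb R^d$. On $B_4$ they are $k$ times continuously differentiable, and their derivatives of orders $0,\dots,k$ have operator norm at most $K$.

(C.2) $\nabla^2L\succeq K^{-1}I$ on $B_4$, and (1) has a solution $\theta^*\in B_1$.

(C.3) $q_j(0)\le-1/K$ for every $j$.

Call constraint $j$ *nearly active* if $q_j(\theta^*)\ge-1/(2K)$. The class $\mathcal R_s\subset\mathcal A_s$ of *regular* problems is defined by one further condition.

(C.4) $\|\sum_jv_j\nabla q_j(\theta^*)\|\ge\|v\|/(2K)$ for every $v\in\mathbb R^s$ supported on the nearly active constraints.

For a nearly active constraint, convexity gives $\nabla q_j(\theta^*)^T\theta^*\ge q_j(\theta^*)-q_j(0)\ge1/(2K)$. Hence $\mathcal R_1=\mathcal A_1$.

Every problem in $\mathcal A_s$ has a Karush–Kuhn–Tucker (KKT) multiplier $\lambda\ge0$, and

$$L(\theta)+\sum_j\lambda_jq_j(\theta)\ge L(\theta^*)+\frac{\|\theta-\theta^*\|^2}{2K},\qquad\theta\in B_4.\tag{3}$$

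Taking $\theta=0$ gives $\sum_j\lambda_j\le K^2$.

## 3 Minimax Rates

### 3.1 *Main Theorem*

For a given model and class, let $N(\varepsilon,\alpha)$ be the least $n$ for which some algorithm, using at most $n$ measurements, satisfies $\Pr\{\|\hat\theta-\theta^*\|>\varepsilon\}\le\alpha$ on every problem in the class. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d,s,k,K,\sigma$.

**THEOREM 3.1** *Let $K$ exceed a constant depending only on $k$. There is an $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/8$,*

$$c\,\varepsilon^{-\kappa}\log(1/\alpha)\le N(\varepsilon,\alpha)\le C\,\varepsilon^{-\kappa}\log(1/\alpha),$$

*where $\kappa$ is given by the following table.*

| Model | $\mathcal A_1$, and $\mathcal R_s$ for every $s$ | $\mathcal A_2$ | $\mathcal A_s$, $s\ge3$ |
|---|---|---|---|
| (M.1), (M.2), (M.3) | $2k/(k-1)$ | $4$ | $4$ |
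| (M.4) | $2(k+1)/(k-1)$ | $6+4/k$ | $8$ |

Section 3.2 proves the lower bounds, and Sections 3.3–3.5 prove the upper bounds. Throughout, $\varepsilon$ is sufficiently small.

### 3.2 *Lower Bounds*

We use the standard two-point argument.

**LEMMA 3.2** *Suppose two problems in the class have the same cost and have solutions more than $2\varepsilon$ apart. If every measured quantity differs between them by at most $\eta$ at every query, then $N(\varepsilon,\alpha)\ge c\eta^{-2}\log(1/\alpha)$.*

*Proof* By the chain rule, the Kullback–Leibler divergence between the two laws of an $n$-measurement run is at most $ns\eta^2/(2\sigma^2)$. A successful algorithm distinguishes the problems with both error probabilities at most $\alpha$. The Bretagnolle–Huber inequality [13, Chapter 2] states that the sum of these probabilities is at least $\frac12e^{-\mathrm{KL}}$. Thus $\mathrm{KL}\ge\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$. □

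Write $\theta=(x,y,z)$ with $z\in\mathbb R^{d-2}$, and put

$$a=3\varepsilon,\qquad L(\theta)=\tfrac12\|\theta-(1,0,0)\|^2,\qquad Q(\theta)=x^2+y^2-\tfrac14.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Each example below is a pair of problems indexed by $t\in\{0,1\}$. Unused constraints are identically $-1$.

The terms containing $\chi$ will depend only on $(x,y)$ and will have $i$th derivatives of order $h^{k-i}$, where $h\to0$ and $a/h\to0$. Since $k\ge3$, adding them to $Q$ preserves convexity. Conditions (C.1)–(C.3) will therefore hold for large $K$.

**Example 1: one constraint.** Let $h=a^{1/(k-1)}$ and

$$q^t=Q+4ta\,y\,\chi\big((x-\tfrac12)/h\big)\,\chi(y/h).$$

For $t=0$ the solution is $(\frac12,0,0)$. Where both cutoffs equal $1$, the constraint $q^1\le0$ describes the disc $x^2+(y+2a)^2\le\frac14+4a^2$. The point of this disc nearest to $(1,0)$ is $(\frac12+O(a^2),-a+O(a^3))$. The cutoffs equal $1$ near that point, so with $z=0$ it is the solution for $t=1$. Both problems are regular, and their solutions are more than $2\varepsilon$ apart.

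We have $|q^1-q^0|\le8h^k$. Wherever the two functions differ, both are $O(h)$. Lemma 3.2 therefore applies with $\eta=O(h^k)$ in (M.1)–(M.3) and with $\eta=O(h^{k+1})$ in (M.4). This gives the first column of the table.

The next two examples use the following fact. For $0\le b\le4a^2$, the minimizer of $L$ subject to

$$Q+b+4a|y+ta|\le0\tag{4}$$

has $y=-ta$. To see this, take $y=-ta$, $z=0$ and $x=(\frac14-b-t^2a^2)^{1/2}$. The KKT equation

$$(1-x,\ ta)=\lambda\,(2x,\ -2ta+4a\xi)$$

holds with $\lambda=(1-x)/(2x)\ge\frac12$ and $\xi=t(2+1/\lambda)/4\in[0,1]$.

**Example 2: two constraints.** Let $h=a^{2/k}$ and

$$q_1^t=Q+w_t,\qquad q_2^t=Q-w_t,\qquad w_t(y)=4ay+4ta^2\chi(y/h).$$

For $|y|\le h$ the feasible set is given by (4) with $b=0$. The solutions are therefore at least $a$ apart.

We have $|w_1-w_0|\le4a^2$, and $|w_t|\le12ah$ wherever $w_0\ne w_1$. The derivative of $P_u$ with respect to $w$ satisfies

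$$\big|(Q+w+u_1)_+-(Q-w+u_2)_+\big|\le2|w|+|u_1-u_2|.\tag{5}$$

Thus $\eta=O(a^2)$ in (M.1)–(M.3), which gives $\kappa\ge4$ for every $s\ge2$. In (M.4) we have $u=0$, so (5) gives $\eta\le96a^3h$. This yields $\kappa\ge6+4/k$.

**Example 3: three constraints.** Let

$$q_1^t=Q-4ay,\qquad q_2^t=Q+4ay+8ta^2,\qquad q_3^t=Q+4ay-8ta^2.$$

The feasible set is (4) with $b=4ta^2$, so the solutions are again at least $a$ apart. Apply (5) to the last two constraints, with $Q+4ay$ in place of $Q$. The quadratic penalties differ by at most $(8a^2)^2$ everywhere. Hence $\kappa\ge8$ in (M.4) for $s\ge3$.

### 3.3 *Upper Bounds for Any Number of Constraints*

An *evaluation with tolerance $\eta$* is a request for the measured quantities at a point to within $\eta$. We say that a deterministic procedure has *precision $\eta$* if, whenever its evaluations are accurate, it requests only tolerances in $[c\eta,C]$, and at most $C$ of its requests have tolerances in any one interval $[b,2b]$.

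**LEMMA 3.3** *A procedure with precision $\eta\le1$ can be run with $O(\eta^{-2}\log(1/\alpha))$ measurements so that all its evaluations are accurate with probability at least $1-\alpha$.*

*Proof* For a tolerance in $[2^ic\eta,2^{i+1}c\eta)$, average $\lceil C'4^{-i}\eta^{-2}(i+\log(1/\alpha))\rceil$ measurements. Round the result to a rational number, changing it by at most half the tolerance. Stop and output $0$ if the allowed requests are exceeded. For large $C'$, the Gaussian tail bound makes the total failure probability at level $i$ at most $2^{-i-1}\alpha$. Summing the probabilities and the costs over the $O(1+\log(1/\eta))$ levels proves the claim. □

The value $P_{\rm abs}$ can be evaluated in (M.1). It can also be evaluated in (M.3), because $(q_j)_+=(P_{e_j}-P_0)_+$, where $e_j$ is the $j$th unit vector. It therefore suffices to treat (M.2) and (M.4).

The next lemma minimizes an exact penalty by following its level sets, in the spirit of annealing methods [14]. For convex minimization in one dimension, a rate without logarithmic factors is proved in [15]. We use the level-set search only as a tool and claim no novelty for it.

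**LEMMA 3.4** *For small $h>0$, there is a procedure that returns $\theta_0\in B_1$ with $\|\theta_0-\theta^*\|\le h$ on every problem in $\mathcal A_s$. It has precision $h^2$ in (M.2) and precision $h^4$ in (M.4).*

*Proof* Let $V=P_{\rm abs}$ or $V=\sqrt{2P_0}$, and let $F=L+K^2V$. This function is convex. By (3), its minimum on $B_1$ is $F^*=L(\theta^*)$, and

$$F(\theta)-F^*\ge\|\theta-\theta^*\|^2/(2K).$$

Evaluating $F$ to within $b\le C$ requires tolerance $cb$ in (M.2) and $cb^2$ in (M.4).

Put $S(b)=\{\theta\in B_1:F(\theta)\le F^*+b\}$. By convexity, $S(vb)$ contains a translate of $vS(b)$ for $0<v\le1$. We maintain a number $b$ and a known convex body $H$ such that $H\subset S(b)$ and $H$ contains a translate of $\frac18S(b)$. Initially $H=B_1$ and $b$ is a large constant. We show how to halve $b$ with a bounded number of evaluations.

By John's theorem, there are affine coordinates in which $H$ contains the unit ball and lies in the concentric ball of radius $d$. In these coordinates, $S(b)$ lies in the concentric ball of radius $16d$, and $S(vb)$ contains a ball of radius $v$. Take a cubic lattice whose cells have diameter $1/16$. Evaluate $F$ to within $b/32$ at all lattice points of the domain that lie in the ball of radius $16d$.

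One of these points belongs to $S(b/16)$. The smallest answer therefore lies in $[F^*-b/32,\ F^*+3b/32]$. Let $H'$ be the convex hull of the points whose answers exceed the smallest by at most $b/4$. Then $H'\subset S(b/2)$, and $H'$ contains every lattice point of $S(b/8)$.

Let $w$ be the center of a ball of radius $1/8$ in $S(b/8)$. Each point of $\frac12(w+S(b/8))$ is the center of a ball of radius $1/16$ in $S(b/8)$. That ball contains the point's lattice cell, so the point belongs to $H'$. Hence $H'$ contains a translate of $\frac18S(b/2)$, as required.

Stop when $b\le h^2/(2K)$ and return any point of $H$. □

Taking $h=\varepsilon$ proves the upper bounds with $\kappa=4$ and $\kappa=8$.

The remaining bounds use a second stage near $\theta_0$, as in [16]. Call a problem in the class *compatible* if every answer received is accurate for that problem. Since our procedures are deterministic, their guarantees hold for every compatible problem. We will show that any two compatible problems have solutions within $O(\varepsilon)$ of each other. Returning the solution of any compatible problem (or $0$ if there is none), and rescaling $\varepsilon$, then proves the upper bound. Answers are rational, so this selection is measurable.

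We mark the second problem with tildes, denote its solution by $\tilde\theta$, and put

$$D=\|\theta^*-\tilde\theta\|,\qquad U=\theta_0+B_{Mh}.$$

The scale $h$ and the constant $M\ge1$ are chosen below. Both solutions lie in $U$. Let $m=2^{s+1}k$, and call any translate of $h\{1,\dots,m\}^d$ a *block*.

**LEMMA 3.5** *Let $3\le l\le k$, and let $f\in C^l(U)$ have $l$th derivative bounded by $C$. Suppose $|f|\le b$ on at least a fraction $2^{-s-1}$ of a block in $U$. Then $\|\nabla^if\|=O\big((b+h^l)h^{-i}\big)$ on $U$ for $0\le i<l$.*

*Proof* Replace $f$ by its Taylor polynomial of degree $l-1$. This changes its $i$th derivative by $O(h^{l-i})$. Rescale the block to $\{1,\dots,m\}^d$. A nonzero polynomial of degree less than $k$ vanishes on at most a fraction $(k-1)/m<2^{-s-1}$ of this grid [17]. The maximum absolute value on any subset of the stated size is therefore a norm on these polynomials. There are finitely many subsets, so the claim follows from equivalence of norms. □

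**LEMMA 3.6** *Suppose $\theta^*$ and $\tilde\theta$ are KKT points for $L$ and $\tilde L$ under convex constraint vectors $f\le0$ and $\tilde f\le0$ of equal length, with multipliers $\lambda,\tilde\lambda=O(1)$. Suppose also that $\nabla L-\nabla\tilde L=O(\varepsilon)$ on $U$. Then $D=O(\varepsilon)$ under any one of the following conditions:*

*(i) $\lambda=\tilde\lambda=0$;*

*(ii) $f-\tilde f=O(\varepsilon^2)$ on $U$;*

*(iii) $\lambda-\tilde\lambda=O(D+\varepsilon)$, and $f-\tilde f$ has size and Lipschitz constant $O(\varepsilon)$ on $U$.*

*Proof* Let $\phi=f-\tilde f$. Feasibility gives $f(\tilde\theta)\le\phi(\tilde\theta)$ and $\tilde f(\theta^*)\le-\phi(\theta^*)$. Apply the analogue of (3) for each problem at the solution of the other, and add the two inequalities. The result is

$$D^2/K\le C\varepsilon D+\lambda^T\big(\phi(\tilde\theta)-\phi(\theta^*)\big)+(\lambda-\tilde\lambda)^T\phi(\theta^*).$$

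In each case the right side is at most $C(\varepsilon D+\varepsilon^2)$. □

### 3.4 *Upper Bounds for Regular Problems*

Set

$$h=\varepsilon^{1/(k-1)},\qquad R=Km\sqrt d+2,\qquad M=1+2K\sqrt s\,R+m\sqrt d.$$

After applying Lemma 3.4, evaluate at every point of $(\theta_0+h\mathbb Z^d)\cap U$. Use tolerance $h^k$ in (M.2) and $h^{k+1}$ in (M.4). Since $k\ge3$, the whole procedure has precision $h^k$ or $h^{k+1}$, respectively. Lemma 3.3 gives the costs in the first column of the table.

Consider two compatible problems in $\mathcal R_s$. Lemma 3.5 gives $\nabla L-\nabla\tilde L=O(\varepsilon)$ on $U$. We claim that, for each $j$ active at $\theta^*$, there is an $i$ such that

$$q_j-\tilde q_i=O(h^k),\qquad\nabla q_j-\nabla\tilde q_i=O(\varepsilon)\quad\text{on }U.\tag{6}$$

By (C.4), there is a vector $v$ with $\|v\|\le2K\sqrt s$ whose inner product is $1$ with $\nabla q_j(\theta^*)$ and $-1$ with every other nearly active gradient. Choose a block $X$ of evaluated points within distance $m\sqrt d\,h$ of $\theta^*+Rhv$. On $X$ we have $q_j\ge2h$ by convexity. The other nearly active constraints are at most $-2h+O(h^2)$ there, and the remaining constraints are negative throughout $U$. Thus only constraint $j$ is violated on $X$.

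In (M.2), it follows that $|q_j-\max_i\tilde q_i|\le2h^k$ on $X$. One index $i$ attains the maximum on at least a fraction $1/s$ of $X$. Lemma 3.5 gives (6).

In (M.4), the second problem has the same set $I$ of violated constraints on at least a fraction $2^{-s}$ of $X$. At those points,

$$\Big|q_j^2-\sum_{i\in I}\tilde q_i^{\,2}\Big|\le4h^{k+1}.\tag{7}$$

In particular $I$ is nonempty. Each constraint appearing in (7) vanishes somewhere in $U$, so it is $O(h)$ on $U$ and is nearly active. Apply Lemma 3.5 with $l=3$ to the expression in (7). The resulting bound on its Hessian gives

$$\nabla q_j\nabla q_j^T-\sum_{i\in I}\nabla\tilde q_i\nabla\tilde q_i^T=O(h)\quad\text{at }\tilde\theta.$$

The first matrix has rank at most one. By (C.4), the sum has $|I|$ eigenvalues that are at least $1/(4K^2)$. Hence $I=\{i\}$ for some $i$. Dividing (7) by $q_j+\tilde q_i\ge2h$ and applying Lemma 3.5 with $l=k$ proves (6).

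The same argument applies with the problems interchanged. Collect all the resulting pairs $(j,i)$. Every constraint in a pair is $O(h)$ on $U$, and so is nearly active in its own problem. By (C.4) and (6), no constraint has two different partners. We may therefore relabel the pairs as $(j,j)$, $j\in J$, where $J$ includes the active constraints of both problems.

Subtracting the KKT equations gives

$$\sum_{j\in J}(\lambda_j-\tilde\lambda_j)\nabla q_j(\theta^*)=O(D+\varepsilon).$$

By (C.4), $\lambda-\tilde\lambda=O(D+\varepsilon)$. Lemma 3.6(iii), applied to the constraints in $J$, gives $D=O(\varepsilon)$. If $J$ is empty, part (i) applies instead.

### 3.5 *Upper Bound for Two Constraints and the Quadratic Penalty*

Let $s=2$ and set

$$h=\varepsilon^{2/k},\qquad\tau=\varepsilon h,\qquad M=m\sqrt d,\qquad X=\theta_0+h\{1,\dots,m\}^d.$$

Then $h^k=\varepsilon^2=o(\tau)$. Our procedure will have precision $\tau\varepsilon^2=\varepsilon^{3+2/k}$, which gives $\kappa=6+4/k$. Lemma 3.4 fits within this precision because $h^4\ge\tau\varepsilon^2$.

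We locate both constraint boundaries along rays from the origin. If they are separated on most rays, each can be recovered to within $O(\varepsilon^2)$. Otherwise they are so nearly parallel that recovery to within $O(\tau)$ suffices.

For $\theta\in U$, a *root* is a zero in $[0,3]$ of one of the functions $t\mapsto q_j(t\theta)$. By convexity and (C.3), each constraint has at most one root, and its slope there is at least $1/(3K)$. Call $\theta$ *separated* unless both constraints have roots and these are less than $5\tau$ apart.

**LEMMA 3.7** *For $\theta\in U$, a procedure with precision $\tau\varepsilon^2$ returns a finite set $Z(\theta)$ with the following properties. Every root in $[\frac12,2]$ is within $3\tau$ of $Z(\theta)$, and every point of $Z(\theta)$ is within $3\tau$ of a root. If $\theta$ is separated, both distances are $O(\varepsilon^2)$.*

*Proof* We use finite differences to detect singularities, as in [18]. Let $f(t)=P_0(t\theta)$. On $(0,3)$, its distributional third derivative is a bounded function plus a point mass at each root $\rho_j$. The mass $A_j$ is the squared slope at the root, so $A_0\le A_j\le C$ with $A_0=1/(9K^2)$. Consequently,

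$$\begin{aligned}T_\ell(t)&:=\ell^{-2}\left[f(t+\tfrac{3\ell}2)-3f(t+\tfrac\ell2)+3f(t-\tfrac\ell2)-f(t-\tfrac{3\ell}2)\right]\\&=\sum_jA_j\,\Phi\big((\rho_j-t)/\ell\big)+O(\ell).\end{aligned}\tag{8}$$

Here $\Phi$ is the quadratic B-spline, the threefold convolution of the indicator of $[-\frac12,\frac12]$. It is nonnegative, vanishes outside $(-\frac32,\frac32)$, and is at least $\frac12$ on $[-\frac12,\frac12]$. It also satisfies

$$\sum_{i\in\mathbb Z}\Phi(v-i)=1,\qquad\sum_{i\in\mathbb Z}i\,\Phi(v-i)=v.\tag{9}$$

Divide $[\frac12,2]$ into closed intervals of constant length $\ell\le1/10$, small enough that the remainder in (8) is at most $A_0/16$. Evaluate $T_\ell$ at each midpoint to within $A_0/8$. This requires tolerance $c\ell^2$. Keep an interval if its answer is at least $A_0/4$.

Every interval containing a root is kept, and every kept midpoint is less than $3\ell/2$ from a root. Thus at most six intervals are kept. Bisect them and repeat, ending after the round in which $\ell\in(\tau/2,\tau]$. Since $\tau^2\ge\tau\varepsilon^2$, this search has the required precision.

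At each remaining midpoint $t$, compute estimates $\hat T_i$ of $T_\ell(t+i\ell)$ for $|i|\le2$, evaluating $f$ with tolerance $\tau\varepsilon^2$. Put $t+\ell\hat v$ in $Z(\theta)$, where $\hat v$ is the ratio $\sum_i i\hat T_i/\sum_i\hat T_i$ truncated to $[-\frac32,\frac32]$. Take $\hat v=0$ if the denominator vanishes. The bounds of $3\tau$ follow.

Suppose $\theta$ is separated, and let $\rho_j=t+\ell v$ with $|v|<\frac32$. The other root contributes to none of the five differences. Therefore

$$\hat T_i=A_j\Phi(v-i)+O(\tau+\varepsilon^2/\tau)=A_j\Phi(v-i)+O(\varepsilon^2/\tau).$$

The error tends to zero, so (9) gives $\hat v=v+O(\varepsilon^2/\tau)$. Hence $t+\ell\hat v=\rho_j+O(\varepsilon^2)$. □

Apply Lemma 3.7 at every point of $X$, and also evaluate $L$ on $X$ with tolerance $\varepsilon^2$. For two compatible problems, Lemma 3.5 gives $\nabla L-\nabla\tilde L=O(\varepsilon^2/h)=O(\varepsilon)$ on $U$.

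To compare their feasible sets, introduce the gauges

$$\gamma_j(\theta)=\inf\{r>0:q_j(\theta/r)\le0\},\qquad\gamma=\max\{\gamma_1,\gamma_2\}.$$

These functions are convex and positively homogeneous, and $G=\{\gamma\le1\}$. They are $K^2$-Lipschitz because $B_{1/K^2}\subset G$. When $\gamma_j(\theta)\ge\frac13$, the corresponding root is $1/\gamma_j(\theta)$. If $\gamma_j=1+O(h)$ on $U$, the implicit function theorem and the lower bound on the slope show that $\gamma_j$ has bounded derivatives up to order $k$ there.

We apply Lemma 3.6 to the scalar constraints $\gamma-1$ and $\tilde\gamma-1$. Every subgradient $v$ of $\gamma$ at $\theta^*$ satisfies $v^T\theta^*=\gamma(\theta^*)$. The KKT conditions therefore give

$$\lambda=-\nabla L(\theta^*)^T\theta^*,$$

and likewise for $\tilde\lambda$. Both multipliers are bounded, and $\lambda-\tilde\lambda=O(D+\varepsilon)$.

If both vanish, Lemma 3.6(i) applies. Otherwise one of $\gamma,\tilde\gamma$ equals $1$ somewhere in $U$, so that problem has a root $1+O(h)$ at each point of $X$. By Lemma 3.7, the other problem does too. Both solutions are feasible points in $U$, and hence

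$$\gamma=1+O(h),\qquad\tilde\gamma=1+O(h)\quad\text{on }U.$$

Call a constraint *relevant* if its gauge attains the maximum, $\gamma$ or $\tilde\gamma$, somewhere in $U$. A relevant gauge is $1+O(h)$ throughout $U$. So is any gauge that comes within $O(\tau)$ of a relevant one at some point. All gauges compared below are therefore smooth, and their roots lie in $[\frac12,2]$.

*Case 1: for one problem, say the first, at least one eighth of the points of $X$ are not separated.* At these points $\gamma_1-\gamma_2=O(\tau)$. Lemma 3.5 shows that $\gamma_1-\gamma_2$ is $O(\tau)$ throughout $U$ and has gradient $O(\tau/h)=O(\varepsilon)$.

By Lemma 3.7, each relevant $\tilde\gamma_i$ is within $O(\tau)$ of $\gamma_1$ or $\gamma_2$ at every point of $X$. It is thus within $O(\tau)$ of $\gamma_1$ on $X$. Lemma 3.5 shows that $\tilde\gamma_i-\gamma_1$ is also $O(\tau)$ on $U$, with gradient $O(\varepsilon)$. Taking maxima, we find that $\gamma-\gamma_1$ and $\tilde\gamma-\gamma_1$ have size $O(\tau)$ and Lipschitz constant $O(\varepsilon)$. The same holds for their difference, and Lemma 3.6(iii) applies.

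*Case 2: Case 1 fails.* Then at least three quarters of the points of $X$ are separated for both problems. Let $\gamma_j$ be relevant. At each of these points, Lemma 3.7 places $\gamma_j$ within $O(\varepsilon^2)$ of $\tilde\gamma_1$ or $\tilde\gamma_2$. One index $i$ serves on at least three eighths of $X$. Since $h^k=\varepsilon^2$, Lemma 3.5 gives $\gamma_j-\tilde\gamma_i=O(\varepsilon^2)$ on $U$. Thus $\gamma\le\tilde\gamma+C\varepsilon^2$ on $U$. The reverse inequality holds by symmetry, and Lemma 3.6(ii) applies.

In both cases $D=O(\varepsilon)$. This completes the proof of Theorem 3.1. □

### 3.6 *Other Penalty Functions*

Replacing the square by another smooth function does not restore the unconstrained rate.

**PROPOSITION 3.8** *Replace $P_0$ in (M.4) by $\sum_j\psi(q_j)$. Let $K$ be sufficiently large in terms of $k$ and $s$, and let $0<\alpha\le1/8$.*

*(a) If $\psi$ is continuously differentiable and vanishes on $(-\infty,0]$, then on $\mathcal R_s$ we have $\varepsilon^{2k/(k-1)}N(\varepsilon,\alpha)\to\infty$ as $\varepsilon\to0$.*

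*(b) If $\psi(v)=v_+^p$ with $1\le p\le2s-3$, then on $\mathcal A_s$ the order of $N(\varepsilon,\alpha)$ for small $\varepsilon$ is $\varepsilon^{-4p}\log(1/\alpha)$, with constants that may also depend on $p$.*

*Proof* For (a), note that $\psi'(0)=0$. The penalties in Example 1 therefore differ by $o(h^k)$, and Lemma 3.2 applies.

For the upper bound in (b), use the proof of Lemma 3.4 with $V=(\sum_j(q_j)_+^p)^{1/p}$. The precision is $\varepsilon^{2p}$.

For the lower bound, put $l=2s-3$. Give problem $t$ the constraint $Q-4ay$ and the $s-1$ constraints

$$\binom li^{1/p}\big(Q+4ay+8a^2(i-l+1)\big),\qquad0\le i\le l,\quad i\equiv t\pmod2.$$

The feasible sets are those of Example 3. The two penalties differ by an $l$th finite difference of $v_+^p$ with step $8a^2$. Since $l\ge p$, the corresponding difference with step $1$ is bounded on $\mathbb R$. By scaling, Lemma 3.2 applies with $\eta=O(a^{2p})$. □

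## 4 Comparison with the Constrained SPSA Algorithm

For a measured penalty, [1, Section 5] suggests estimating its gradient by simultaneous perturbation. In (M.4) this gives

$$\theta_{n+1}=\theta_n-a_n\frac{Y_n^+-Y_n^-}{2c_n}\Delta_n.\tag{10}$$

Here $Y_n^\pm$ is the measured cost plus $r_n$ times the measured penalty at $\theta_n\pm c_n\Delta_n$. We take the coordinates of the $\Delta_n$ to be independent symmetric signs and the initial point to be deterministic. Consider the regular problem

$$L(\theta)=\tfrac12\|\theta-(\tfrac12+\lambda,0,0)\|^2,\qquad q_1(\theta)=x-\tfrac12,\qquad0<\lambda\le1.\tag{11}$$

**PROPOSITION 4.1** *Let $a_n>0$ be deterministic with $\sum_na_n=\infty$. Let $c_n=c_1n^{-\mu}$ and $r_n=r_1n^\nu$, where $c_1,r_1>0$ and $\mu,\nu\ge0$. For all but at most one value of $\lambda$ in (11), the iterates (10) satisfy*

$$\limsup_{n\to\infty}n^{1/3}E\|\theta_n-\theta^*\|^2>0.$$

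*Proof* The update grows at most linearly in $\theta_n$, so all second moments are finite. Suppose $E\|\theta_n-\theta^*\|^2=o(n^{-1/3})$.

Given the past, the second coordinate of the gradient estimate has mean $y_n$ and variance at least $v_n=\sigma^2r_n^2/(2c_n^2)$. Put $w_n=Ey_n^2$, which is positive for $n\ge2$. Then

$$w_{n+1}\ge(1-a_n)^2w_n+a_n^2v_n\ge(w_n^{-1}+v_n^{-1})^{-1}.$$

If $\mu+\nu\ge1/3$, summation gives $w_n^{-1}=O(n^{1/3})$, contrary to our assumption. Hence $\mu+\nu<1/3$, and $\max\{1/r_n,c_n\}\ge\sqrt{c_n/r_n}\ge n^{-1/6}$ for large $n$.

Put $\xi_n=x_n-\frac12$. The conditional mean of the first coordinate of the gradient estimate is $\xi_n-\lambda+r_n\varphi_n(\xi_n)$, where

$$\varphi_n(\xi)=\frac{(\xi+c_n)_+^2-(\xi-c_n)_+^2}{4c_n}.$$

This function is $1$-Lipschitz, and $\varphi_n(0)=c_n/4$. Since $E|\xi_n|=o(n^{-1/6})$, we obtain

$$E\xi_{n+1}-E\xi_n=a_n\left[\lambda-\tfrac14r_nc_n+o\big(\max\{1,r_nc_n\}\big)\right].$$

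The sequence $r_nc_n$ has a limit in $[0,\infty]$. Unless that limit equals $4\lambda$, the bracket eventually has constant sign and is bounded away from zero. Then $|E\xi_n|\to\infty$, a contradiction. □

Thus the root mean square error of (10) is not $o(n^{-1/6})$, even with one linear constraint. In comparison, our procedure for $k=3$ and $\alpha=1/n$ has root mean square error $O((\log n/n)^{1/4})$ over all of $\mathcal R_s$, since its output lies in $B_1$.

The last step of the proof also applies to the explicit algorithm of [1] with the quadratic penalty, on replacing $\varphi_n(\xi)$ by $\xi_+$. It shows that $E|\xi_n|$ is not $o(1/r_n)$. For that penalty, a mean error of order $n^{-1/3}$ therefore requires $\nu\ge1/3$, which is outside the range indicated after Proposition 3.3 of [1]. None of our results relies on that proposition.

## 5 Conclusions and Remarks

For smooth convex problems satisfying (C.1)–(C.3), we have found the optimal rates in the implicit-constraint models proposed in [1], with Gaussian errors. When $k=3$, the rate $n^{-1/3}$ is attainable on regular problems from the constraint values, the absolute value penalty, or the augmented Lagrangian. It is not attainable from the quadratic penalty. With several constraints and no regularity assumption, it is not attainable in any of the four models. The freedom to shift the augmented Lagrangian, usually valued for numerical conditioning, reduces the worst-case number of measurements from order $\varepsilon^{-8}$ to order $\varepsilon^{-4}$ when $s\ge3$.

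These are minimax statements, and the hard problems depend on $\varepsilon$. Our upper bounds use grids whose size is exponential in $d$, followed by the selection of a compatible problem. We have not determined the optimal dependence on $d$ and $s$, or whether a recursion as simple as SPSA can attain the rates for the quadratic penalty.
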